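\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dvar}{\delta_{\mathrm{var}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Comparing two irreversible Langevin samplers: large deviations, dimension and topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

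\begin{abstract}
An irreversible drift that preserves the target measure increases the Donsker--Varadhan rate function of a Langevin sampler, and the gain grows with the amplitude of the drift. We ask when one such drift $C$ is at least as good as another one, $B$, for the large deviations of every observable. We consider smooth drifts on a closed connected Riemannian manifold. In dimension at least three this happens if and only if $B=aC$ for a constant $a\in[-1,1]$. On orientable surfaces there are other comparisons, and we characterize all of them by an explicit inequality on simple closed curves. If, in addition, the zeros of $C$ are nondegenerate, then some multiple of $C$ is at least as good as $B$ if and only if $B=aC$, where $a$ is a smooth first integral of $C$ with a level set that meets every non-separating simple closed curve. For the asymptotic variance every smooth first integral is allowed, in every dimension. As a consequence, a drift can be at least as good as another for the variance of every observable and still be worse, by an arbitrarily large factor, for the rate function of some observable.
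\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J60, 65C05, 35P15, 37E35

\section{Introduction}\label{S:Intro}

Let $\bar\pi$ be a Gibbs measure on a space $E$, with density proportional to $e^{-2U}$. An expectation $\bar f=\int_E f\,d\bar\pi$ can be estimated by the time average $t^{-1}\int_0^tf(X_s)\,ds$ along a solution of
\begin{equation}\label{Eq:SDE}
dX_t=\left[-\nabla U(X_t)+C(X_t)\right]dt+dW_t,\qquad \dv(Ce^{-2U})=0 .
\end{equation}
The constraint on $C$ makes $\bar\pi$ invariant. It leaves the user an infinite-dimensional family of samplers to choose from, of which only $C=0$ is reversible.

It is well understood that any choice is at least as good as $C=0$. This holds for the spectral gap \cite{HHS}, for the asymptotic variance \cite{RBS,HNW,DLP,HMW}, and for large deviations \cite{RBS,RBS2,FS,CCT}. The last criterion was brought to this problem by Rey-Bellet and Spiliopoulos \cite{RBS}. They showed that the rate function $I_C$ of the empirical measure satisfies
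\begin{equation}\label{Eq:Quadratic}
I_{\delta C}(\mu)=I_0(\mu)+\delta^2K_C(\mu),\qquad K_C(\mu)\ge0,
\end{equation}
for measures $\mu$ with a smooth positive density. Thus the samplers on a ray $\{\delta C:\delta\ge 0\}$ are ordered, for all observables at once. Monotonicity of principal eigenvalues in the amplitude of an incompressible flow was proved for general boundary conditions by Liu and Lou \cite{LL}, and its matrix counterpart is Levinger's theorem \cite{Lev}. Drifts on different rays have mostly been compared by optimizing a scalar objective, see for example \cite{DLP,ZMSZ}.

In this paper we ask which other comparisons hold: \emph{for which pairs of drifts $B,C$ is $I_B\le I_C$?} For reversible Markov chains, and for some classes of irreversible ones, the orderings of Peskun type provide many comparisons that are valid for every observable \cite{Pes,Tie,AL}. There is an obvious candidate here too. Let $a$ be a first integral of $C$, that is, $C\cdot\nabla a=0$, with $0\le a\le1$. The drift $B=aC$ is admissible. It follows the flow lines of $C$ at a lower speed, and it preserves every measure that $C$ preserves. The standard drift $J\nabla U$, with $J$ antisymmetric, gives such a $B$ when it is cut off at high energies. One would expect $C$, or at least a large multiple of $C$, to be better than $B$.

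Whether this is true depends on the dimension and on the topology of $E$. Throughout, $E$ is a closed connected manifold and all coefficients are smooth.

Our first result is that in dimension $d\ge3$ formula \eqref{Eq:Quadratic} accounts for all comparisons. If $B$ is not a constant multiple of $C$, then for every $\delta$, however large, $B$ is strictly better than $\delta C$ for some smooth observable (Theorem \ref{T:Rigid}).

Our second result is that orientable surfaces behave differently. There the inequality $I_B\le I_C$ is equivalent to an explicit inequality on simple closed curves (Theorem \ref{T:Loops}). When the zeros of $C$ are nondegenerate we find all drifts that are dominated by a multiple of $C$ (Theorem \ref{T:Surface}). They are the drifts $aC$, where the first integral $a$ has a level set that meets every non-separating simple closed curve. On the sphere this is no restriction, while for a constant flow on the flat torus it forces $a$ to be constant.

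Our third result is that the asymptotic variance sees none of these obstructions: for this criterion a multiple of $C$ dominates $aC$ for every smooth first integral $a$ (Theorem \ref{T:Variance}). The variance and the rate function, which agree when $C$ is compared with $0$, therefore order irreversible samplers in different ways (Corollary \ref{C:Disagree}).

The reason for the dichotomy is geometric. The functional $K_C$ is small, per unit time, on the occupation measure of a simple closed curve that nearly follows the flow. In dimension three such a curve can follow one orbit for a long time, follow another one for a long time, and then close up. It then detects any difference between the values of $a$ on the two orbits. On the sphere a simple closed curve bounds a region, so its circulation is at most the total vorticity, and it cannot follow the flow for long. On other surfaces it can do so by winding around handles.

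The closest earlier results concern equality. Donsker and Varadhan \cite[Theorem 3.2]{DV76} proved that the principal eigenvalues of an elliptic operator, for all potentials and all bounded domains, determine it up to an $h$-transform and time reversal. A nonlocal version is in \cite{DT}. Pemmasani \cite{Pem} treats finite Markov chains, and reports a companion result that for diffusions the central limit covariance already determines the generator up to time reversal. Dimension two plays no special role in those statements. We have not found the inequality studied. Among our tools, the decomposition of a divergence-free field into curves goes back to Smirnov \cite{Smi}, and in the plane the curves can be taken simple and closed \cite{BG}. We need only an elementary smooth version, which we prove. The resolvent identity that we use for the variance is standard, see \cite{KLO,HNW,DLP}.

Section \ref{S:Main} contains the statements. In Section \ref{S:DV} we evaluate the rate function near closed curves and settle the case $d\ge3$. Section \ref{S:Var} deals with the asymptotic variance and Section \ref{S:Surf} with surfaces. Examples are given in Section \ref{S:Ex}.

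\section{Main results}\label{S:Main}

We make the following standing assumption.

\medskip
\noindent{\bf (H)} $E$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$, and $U\in\mathcal C^\infty(E)$. The drifts $B$ and $C$ belong to the space $\cV$ of smooth vector fields $X$ with $\dv(Xe^{-2U})=0$.
\medskip

Let $\cP(E)$ be the space of probability measures on $E$ with the weak topology, and let $\cP_+(E)$ be the set of those with a smooth positive density. The generator of \eqref{Eq:SDE} is $\cL_C=\frac12\Delta+(-\nabla U+C)\cdot\nabla$. By \cite{DV75,Gar}, the empirical measure and the time average of an observable $f$ satisfy large deviation principles with the rate functions
\begin{equation}\label{Eq:Rate}
I_C(\mu)=\sup_{\phi\in\mathcal C^\infty(E)}\left\{-\int_E\Big(\cL_C\phi+\frac12|\nabla\phi|^2\Big)d\mu\right\},\qquad
\tilde I_{f,C}(\ell)=\inf\{I_C(\mu):\mu(f)=\ell\}.
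\end{equation}
We write $\lambda_C(f)$ for the principal eigenvalue of $\cL_C+f$, and we set
\begin{equation}\label{Eq:K}
K_C(\mu)=\sup_{\phi\in\mathcal C^\infty(E)}\int_E\Big(C\cdot\nabla\phi-\frac12|\nabla\phi|^2\Big)d\mu,\qquad\mu\in\cP(E).
\end{equation}
On $\cP_+(E)$ this is the functional in \eqref{Eq:Quadratic}.

\begin{definition}
We say that $C$ \emph{dominates} $B$, and write $B\preceq C$, if $I_B(\mu)\le I_C(\mu)$ for all $\mu\in\cP(E)$. The \emph{critical amplitude} is
\[
\delta_*(B,C)=\inf\{\delta\ge0:B\preceq\delta C\}\in[0,\infty].
\]
\end{definition}

The next proposition translates this definition into statements about observables. It also shows that $\delta_*^2$, when it exceeds one, is the largest factor that can be lost by using the direction $C$ in place of the direction $B$.

\begin{proposition}\label{P:Equiv}
Assume {\bf (H)}. The following are equivalent:
\begin{enumerate}
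\item[(i)] $B\preceq C$;
\item[(ii)] $\tilde I_{f,B}(\ell)\le\tilde I_{f,C}(\ell)$ for all smooth $f$ and all $\ell\in\R$;
\item[(iii)] $\lambda_C(f)\le\lambda_B(f)$ for all smooth $f$;
\item[(iv)] $K_B\le K_C$ on $\cP_+(E)$.
\end{enumerate}
Moreover, for $M\ge1$, we have $\tilde I_{f,\theta B}(\ell)\le M\tilde I_{f,\theta C}(\ell)$ for all $\theta>0$, all smooth $f$ and all $\ell$ if and only if $\delta_*(B,C)^2\le M$.
\end{proposition}

By (iv), for $\delta\in[0,\infty)$ we have $B\preceq\delta C$ if and only if $\delta\ge\delta_*(B,C)$.

\begin{theorem}\label{T:Rigid}
Assume {\bf (H)} and $d\ge3$. Then $B\preceq C$ if and only if $B=aC$ for a constant $a\in[-1,1]$. In particular, $\delta_*(B,C)=\infty$ unless $B$ is a constant multiple of $C$.
\end{theorem}

\begin{remark}
Theorem \ref{T:Rigid} is a converse to the diffusion analogue of Levinger's theorem. Let $L=\frac12\Delta+b\cdot\nabla$ and $L'=\frac12\Delta+b'\cdot\nabla$ have arbitrary smooth drifts, and let $d\ge3$. \emph{The principal eigenvalue of $L'+f$ is at most that of $L+f$ for every smooth $f$ if and only if $L$ is a convex combination of $L'$ and its time reversal.} Indeed, write the invariant density of $L'$ as $e^{-2U}$, so that $L'=\cL_C$, with time reversal $\cL_{-C}$. If the eigenvalues are ordered, then by Legendre duality the rate function of $L$ is at most $I_C$. It therefore vanishes at $\bar\pi$, so $\bar\pi$ is invariant for $L$ and $L=\cL_B$ with $B\in\cV$. The theorem now applies. The other implication follows from \eqref{Eq:Quadratic} and Proposition \ref{P:Equiv}.
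\end{remark}

We turn to surfaces. A \emph{simple loop} is a smooth embedding $\gamma:\R/T\Z\to E$ with some period $T>0$. The parametrization is part of the data. For a vector field $X$ along $\gamma$ we write $\|X\|_\gamma^2=\int_0^T|X|^2dt$. We denote by $X^\flat$ the one-form dual to $X$, so that $\oint_\gamma X^\flat=\int_0^TX\cdot\dot\gamma\,dt$. Define
\begin{equation}\label{Eq:k}
\cA_C(\gamma)=\|\dot\gamma-C\|_\gamma^2,\qquad
k_C(\gamma)=\min_{c\in\R}\|C-c\dot\gamma\|_\gamma^2=\|C\|_\gamma^2-\frac{\big(\oint_\gamma C^\flat\big)^2}{\|\dot\gamma\|_\gamma^2}.
\end{equation}
Up to a factor $2$, $\cA_C$ is the Freidlin--Wentzell action of the flow of $C$.

\begin{theorem}\label{T:Loops}
Assume {\bf (H)}, and let $E$ be an orientable surface. For $\delta\geq0$ we have $B\preceq\delta C$ if and only if $k_B(\gamma)\le\delta^2k_C(\gamma)$ for every simple loop $\gamma$.
\end{theorem}

A simple loop is \emph{non-separating} if its complement is connected. On an orientable surface this is the same as not being null-homologous. A zero of $C$ is \emph{nondegenerate} if the derivative of $C$ is invertible there.

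\begin{theorem}\label{T:Surface}
Assume {\bf (H)}, let $E$ be an orientable surface, and let all zeros of $C$ be nondegenerate. Then $\delta_*(B,C)<\infty$ if and only if $B=aC$, where $a\in\mathcal C^\infty(E)$ satisfies $C\cdot\nabla a=0$ and

\smallskip
\noindent{\bf (T)} there is $a_0\in\R$ such that every non-separating simple loop meets the set $\{a=a_0\}$.
\smallskip

\noindent In that case
\begin{equation}\label{Eq:Bound}
\|a\|_\infty\le\delta_*(B,C)\le\|a\|_\infty+\osc a+\frac12\Lambda\Omega,
\end{equation}
where $\osc a=\max a-\min a$, $\Lambda=\sup_{\{C\ne0\}}|\nabla a|/|C|<\infty$, and $\Omega=\int_E|\curl C|\,dx$.
\end{theorem}

On the sphere {\bf (T)} always holds. On any surface it implies that $a$ takes one and the same value on all non-separating periodic orbits of $C$. The two bounds in \eqref{Eq:Bound} coincide when $a$ is constant.

Finally we consider the asymptotic variance of the time average, which is
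\[
\sigma^2_{f,C}=2\big\langle f-\bar f,(-\cL_C)^{-1}(f-\bar f)\big\rangle_{L^2(\bar\pi)} .
\]
Let $\dvar(B,C)$ be the infimum of the $\delta\ge0$ such that $\sigma^2_{f,\delta C}\le\sigma^2_{f,B}$ for all smooth $f$. Let $\kappa>0$ be the largest constant such that $\kappa\operatorname{Var}_{\bar\pi}(\phi)\le\int|\nabla\phi|^2d\bar\pi$ for all smooth $\phi$.

\begin{theorem}\label{T:Variance}
Assume {\bf (H)}.
\begin{enumerate}
\item[(i)] $\dvar(B,C)\le\delta_*(B,C)$.
\item[(ii)] If $\dvar(B,C)<\infty$, then $B=0$ on $\{C=0\}$, and on $\{C\ne0\}$ we have $B=aC$ for a smooth function $a$ with $C\cdot\nabla a=0$ and $|a|\le\dvar(B,C)$.
\item[(iii)] If $a\in\mathcal C^\infty(E)$ and $C\cdot\nabla a=0$, then $\dvar(aC,C)\le\|a\|_\infty+\kappa^{-1/2}\|\nabla a\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:Disagree}
Assume {\bf (H)} and $d\ge3$. Let $a\in\mathcal C^\infty(E)$ be a first integral of $C$ that is not constant on $\{C\ne0\}$, scaled so that $\|a\|_\infty+\kappa^{-1/2}\|\nabla a\|_\infty\le1$, and let $B=aC$. Then
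\[
\sigma^2_{f,\theta C}\le\sigma^2_{f,\theta B}\qquad\text{for all $\theta>0$ and all smooth $f$.}
\]
However, for every $\theta>0$ there are a smooth $f$ and a level $\ell$ with $\tilde I_{f,\theta B}(\ell)>\tilde I_{f,\theta C}(\ell)$. For every $M\geq1$ there are $\theta$, $f$ and $\ell$ with $\tilde I_{f,\theta B}(\ell)>M\tilde I_{f,\theta C}(\ell)$.
\end{corollary}

\section{The Donsker--Varadhan functional and closed curves}\label{S:DV}

We first recall the computation behind \eqref{Eq:Quadratic}, which is \cite[Theorem 2.3]{RBS}. Let $\mu=e^{2G}\bar\pi\in\cP_+(E)$. Then $-\int\cL_0\phi\,d\mu=\int\nabla G\cdot\nabla\phi\,d\mu$ and $\int C\cdot\nabla G\,d\mu=0$. Replacing $\phi$ by $G-\phi$ in \eqref{Eq:Rate} gives $I_C(\mu)=\frac12\int|\nabla G|^2d\mu+K_C(\mu)$. If $p$ is the density of $\mu$, the supremum in \eqref{Eq:K} is attained at $-\xi$, where $\xi$ is smooth and
\begin{equation}\label{Eq:xi}
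\dv\left[p(C+\nabla\xi)\right]=0,\qquad K_C(\mu)=\frac12\int_E|\nabla\xi|^2d\mu .
\end{equation}
In particular the supremum in \eqref{Eq:Rate} is attained for $\mu\in\cP_+(E)$. We also see that $K_C(\mu)=0$ if and only if $C\cdot\nabla G=0$. Hence $K_C$ vanishes on all of $\cP_+(E)$ only if $C=0$. On $\cP(E)$, the functional $K_C$ is convex and lower semicontinuous, being a supremum of continuous affine functions.

We also use the duality
\begin{equation}\label{Eq:Dual}
\lambda_C(f)=\max_{\mu\in\cP(E)}\{\mu(f)-I_C(\mu)\},\qquad I_C(\mu)=\sup_{f\in\mathcal C^\infty(E)}\{\mu(f)-\lambda_C(f)\}.
\end{equation}
For smooth $f$ the maximum is attained in $\cP_+(E)$, at the normalized product of the left and right principal eigenfunctions. See \cite{DV75,Gar} and \cite[Section 4.1]{RBS}.

\begin{proof}[Proof of Proposition \ref{P:Equiv}]
Fix $M\ge1$. We show that the following are equivalent:
\begin{enumerate}
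\item[(a)] $I_B\le MI_C$ on $\cP(E)$;
\item[(b)] $\tilde I_{f,B}\le M\tilde I_{f,C}$ for all smooth $f$;
\item[(c)] $I_B\le MI_C$ on $\cP_+(E)$;
\item[(d)] $M\lambda_C(f)\le\lambda_B(Mf)$ for all smooth $f$.
\end{enumerate}
Clearly (a) implies (b). Assume (b) and let $\mu\in\cP_+(E)$. Let $\phi$ attain the supremum that defines $I_B(\mu)$, and put $f=-\cL_B\phi-\frac12|\nabla\phi|^2$ and $\ell=\mu(f)$. Then $I_B(\nu)\ge\nu(f)$ for every $\nu$, with equality at $\nu=\mu$. Hence
\[
I_B(\mu)=\tilde I_{f,B}(\ell)\le M\tilde I_{f,C}(\ell)\le MI_C(\mu),
\]
which is (c). The first formula in \eqref{Eq:Dual}, with its maximizer in $\cP_+(E)$, shows that (c) implies (d). The second formula shows that (d) implies (a).

For $M=1$, together with \eqref{Eq:Quadratic}, this proves that (i)--(iv) are equivalent. For the last claim, apply the equivalence of (b) and (c) to $\theta B$ and $\theta C$. The inequality $I_0+\theta^2K_B\le M(I_0+\theta^2K_C)$ holds on $\cP_+(E)$ for all $\theta>0$ if and only if $K_B\le MK_C$ there, that is, $B\preceq\sqrt M\,C$.
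\end{proof}

The occupation measure of a curve is singular, and both $I_B$ and $I_C$ are infinite on it. The next lemma shows that the comparison between them nevertheless leaves a trace on curves.

\begin{lemma}\label{L:Loop}
Assume {\bf (H)}. If $B\preceq\delta C$, then for every simple loop $\gamma$
\begin{equation}\label{Eq:Loop}
k_B(\gamma)\le\delta^2\cA_C(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_\gamma=T^{-1}\int_0^T\delta_{\gamma(t)}dt$. Since $\int_0^T\dot\gamma\cdot\nabla\phi\,dt=0$, for every smooth $\phi$ and every $c\in\R$ we have
\begin{equation}\label{Eq:LoopUpper}
\int_0^T\Big(B\cdot\nabla\phi-\frac12|\nabla\phi|^2\Big)dt=\frac12\|B-c\dot\gamma\|_\gamma^2-\frac12\|B-c\dot\gamma-\nabla\phi\|_\gamma^2 .
\end{equation}
Let $c$ be the minimizer in $k_B(\gamma)$. The field $Y=B-c\dot\gamma$ along $\gamma$ satisfies $\int_0^TY\cdot\dot\gamma\,dt=0$. Because $\gamma$ is an embedding, the formula $\phi(\gamma(t))=\int_0^tY\cdot\dot\gamma\,ds$ defines a smooth function on its image. Using a tubular neighborhood, we extend $\phi$ to $E$ so that its derivatives in the normal directions are given by $Y$. Then $\nabla\phi=Y$ along $\gamma$. Thus \eqref{Eq:LoopUpper}, and the same identity for $C$, give
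\begin{equation}\label{Eq:Kloop}
K_B(\mu_\gamma)=\frac{k_B(\gamma)}{2T},\qquad K_C(\mu_\gamma)=\frac{k_C(\gamma)}{2T}\le\frac{\cA_C(\gamma)}{2T}.
\end{equation}

Choose smooth vector fields $Y_1,\dots,Y_m$ that span every tangent space. For $y\in\R^m$ let $\Psi_y$ be the time-one map of $\sum y_iY_i$. Let $\rho_\epsilon$ be a smooth probability density on $\R^m$ supported in $\{|y|<\epsilon\}$, and set
\[
\mu_\epsilon=\epsilon\bar\pi+(1-\epsilon)\int_{\R^m}\mu_{\Psi_y\circ\gamma}\,\rho_\epsilon(y)\,dy .
\]
The map $(y,t)\mapsto\Psi_y(\gamma(t))$ is a submersion near $y=0$, so $\mu_\epsilon\in\cP_+(E)$ for small $\epsilon$. Also $\mu_\epsilon\to\mu_\gamma$ weakly as $\epsilon\to0$. By convexity, $K_C(\bar\pi)=0$ and \eqref{Eq:Kloop},
\[
K_C(\mu_\epsilon)\le\frac1{2T}\sup_{|y|<\epsilon}\cA_C(\Psi_y\circ\gamma)\longrightarrow\frac{\cA_C(\gamma)}{2T}.
\]
Lower semicontinuity gives $K_B(\mu_\gamma)\le\liminf K_B(\mu_\epsilon)\le\delta^2\liminf K_C(\mu_\epsilon)$, and \eqref{Eq:Loop} follows.
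\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Rigid}]
For a constant $a$ we have $K_{aC}=a^2K_C$. Since $K_C$ does not vanish identically on $\cP_+(E)$ when $C\neq0$, it is enough to prove that $B\preceq C$ forces $B$ to be a constant multiple of $C$. If $C=0$, then $K_B=0$ on $\cP_+(E)$ and $B=0$. So let $C\ne0$.

The formulas \eqref{Eq:k} make sense for every nonconstant piecewise smooth closed curve, and both quantities are continuous under $H^1$ convergence to such a curve. A piecewise smooth closed curve is an $H^1$ limit of smooth closed curves. Since $d\ge3$, each of these is a $\mathcal C^1$ limit of embeddings, by Whitney's theorem \cite[Chapter 2]{Hir}. Therefore \eqref{Eq:Loop}, with $\delta=1$, holds for all nonconstant piecewise smooth closed curves, simple or not.

The flow $\Phi_s$ of $C$ preserves $\bar\pi$. By the Poincar\'e recurrence theorem, its forward recurrent points, including the fixed points, are dense. Fix a recurrent point $x$ with $C(x)\ne0$, and let $y$ be any recurrent point. For $t\ge1$ let $\gamma_t$ be the closed curve made of four pieces: the orbit of $x$ up to time $t$, a minimizing geodesic from $\Phi_tx$ to $y$, the orbit of $y$ up to time $t$, and a minimizing geodesic from $\Phi_ty$ to $x$. Each geodesic is traversed in unit time. Only the geodesics contribute to the action, so
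\[
\cA_C(\gamma_t)\le M_0:=2(\operatorname{diam}E+\|C\|_\infty)^2 .
\]
On the two orbit segments $\dot\gamma_t=C$. By \eqref{Eq:Loop} there is thus $c_t\in\R$ with
\[
\int_0^t\Big(|B-c_tC|^2(\Phi_sx)+|B-c_tC|^2(\Phi_sy)\Big)ds\le M_0 .
\]
Since $C(x)\ne0$, the part $0\le s\le1$ of the integral shows that the $c_t$ are bounded. Let $c$ be a limit point as $t\to\infty$. By Fatou's lemma, the functions $|B-cC|^2(\Phi_sx)$ and $|B-cC|^2(\Phi_sy)$ are integrable on $[0,\infty)$. They are Lipschitz in $s$, so they tend to zero. By recurrence,
\[
B(x)=cC(x),\qquad B(y)=cC(y).
\]
The first equation shows that $c$ does not depend on $y$. The second then gives $B=cC$ on a dense set, hence everywhere.
\end{proof}

\section{The asymptotic variance}\label{S:Var}

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\bar\pi)$. For $g$ of mean zero let
\[
\|g\|_{-1}=\sup\{\langle g,\phi\rangle:\phi\in\mathcal C^\infty(E),\ \|\nabla\phi\|\le1\}.
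\]

\begin{lemma}\label{L:Var}
We have $\sigma^2_{f,C}\le\sigma^2_{f,B}$ for all smooth $f$ if and only if $\|B\cdot\nabla u\|_{-1}\le\|C\cdot\nabla u\|_{-1}$ for all smooth $u$.
\end{lemma}

\begin{proof}
We work on the space of smooth functions of mean zero. There $S=-\cL_0$ is symmetric, $A=C\cdot\nabla$ is antisymmetric, and $S$ and $S\pm A$ are bijections. Hence
\[
Q_C=(S-A)S^{-1}(S+A)=S-AS^{-1}A
\]
is a positive symmetric bijection, and $\langle u,Q_Cu\rangle=\langle u,Su\rangle+2\|C\cdot\nabla u\|_{-1}^2$. With $g=(S-A)^{-1}f$ we get
\[
\langle f,Q_C^{-1}f\rangle=\langle g,Sg\rangle=\langle g,f\rangle=\tfrac12\sigma^2_{f,C}.
\]
For a positive symmetric bijection $Q$ we have $\langle f,Q^{-1}f\rangle=\sup_u\{2\langle f,u\rangle-\langle u,Qu\rangle\}$, and the same holds with $Q$ and $Q^{-1}$ exchanged. So $Q_C^{-1}\le Q_B^{-1}$ if and only if $Q_B\le Q_C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Variance}]
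(i) Let $u$ be smooth with mean zero, and let $\mu_\epsilon=(1+\epsilon u)\bar\pi$. Then $\int C\cdot\nabla\phi\,d\mu_\epsilon=-\epsilon\langle C\cdot\nabla u,\phi\rangle$, and \eqref{Eq:K} gives
\[
K_C(\mu_\epsilon)=\tfrac12\epsilon^2\,(1+O(\epsilon))\,\|C\cdot\nabla u\|_{-1}^2 .
\]
Thus $B\preceq\delta C$ implies $\|B\cdot\nabla u\|_{-1}\le\delta\|C\cdot\nabla u\|_{-1}$, and Lemma \ref{L:Var} applies.

(ii) Put $\delta=\dvar(B,C)$. By Lemma \ref{L:Var}, $\|B\cdot\nabla u\|_{-1}\le\delta\|C\cdot\nabla u\|_{-1}$ for all $u$. Let $h$ and $\chi$ be smooth functions with $\nabla h\ne0$ on the support of $\chi$, and set
\[
u_n=\chi\sin(nh),\qquad v_n=\frac{\chi\,C\cdot\nabla h}{|\nabla h|^2}\,\frac{\cos(nh)}n .
\]
The terms of order $n$ cancel in $C\cdot\nabla u_n+2\cL_0v_n$. This function therefore equals $r\sin(nh)+O(1/n)$, where $r$ is smooth, independent of $n$, and supported in the support of $\chi$. It has mean zero and tends to zero weakly in $L^2(\bar\pi)$. By Rellich's theorem it tends to zero in the norm $\|\cdot\|_{-1}$. Since $\|2\cL_0v_n\|_{-1}=\|\nabla v_n\|$, we obtain
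\[
\lim_{n\to\infty}\|C\cdot\nabla u_n\|_{-1}^2=\frac12\int_E\chi^2\,\frac{(C\cdot\nabla h)^2}{|\nabla h|^2}\,d\bar\pi ,
\]
and likewise for $B$. As $\chi$ and $h$ are arbitrary, $|B(x)\cdot\zeta|\le\delta|C(x)\cdot\zeta|$ for all $x\in E$ and $\zeta\in T_xE$. Hence $B=0$ where $C=0$, and elsewhere $B=aC$ with $a=B\cdot C/|C|^2$ and $|a|\le\delta$. Finally $0=\dv(aCe^{-2U})=e^{-2U}C\cdot\nabla a$ on $\{C\ne0\}$.

(iii) We have $aC\in\cV$. If $\phi$ has mean zero, then
\[
\langle aC\cdot\nabla u,\phi\rangle\le\|C\cdot\nabla u\|_{-1}\|\nabla(a\phi)\|\le\big(\|a\|_\infty+\kappa^{-1/2}\|\nabla a\|_\infty\big)\|C\cdot\nabla u\|_{-1}\|\nabla\phi\| .
\]
We conclude by Lemma \ref{L:Var}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Disagree}]
The last display gives $\|\theta B\cdot\nabla u\|_{-1}\le\|\theta C\cdot\nabla u\|_{-1}$ for all $\theta$ and $u$, so Lemma \ref{L:Var} gives the variance inequality. By Theorem \ref{T:Rigid}, $\delta_*(\theta B,\theta C)=\infty$ for every $\theta>0$. The other two claims follow from Proposition \ref{P:Equiv}.
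\end{proof}

\section{Large deviations on surfaces}\label{S:Surf}

In this section $E$ is an oriented surface with area form $\mathrm{vol}$. A smooth vector field $j$ is divergence free if and only if its flux form $\iota_j\mathrm{vol}$ is closed. We call such a $j$ \emph{rational} if all periods of this form are rational.

We prove Theorem \ref{T:Loops} in Subsection \ref{SS:Loops}. The sufficiency of {\bf (T)} is proved in Subsection \ref{SS:Suff}, and its necessity in Subsections \ref{SS:Long} and \ref{SS:End}.

\subsection{Reduction to simple loops}\label{SS:Loops}

\begin{lemma}\label{L:Decomp}
Let $j$ be a smooth rational divergence-free field, and let $p\ge0$ be a smooth function that is positive on $\{j\ne0\}$. There is a measure $\nu$ on the set of simple loops in $\{j\neq0\}$ that solve $\dot\gamma=j/p$ such that
\begin{equation}\label{Eq:Decomp}
\int_{\{j\ne0\}}F\,p\,dx=\int\Big(\int_\gamma F\,dt\Big)\nu(d\gamma)
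\end{equation}
whenever $F$ is a Borel function that is nonnegative or for which $Fp$ is integrable.
\end{lemma}

\begin{proof}
The periods of $\iota_j\mathrm{vol}$ lie in $\eta\Z$ for some $\eta>0$. Hence $\iota_j\mathrm{vol}=d\psi$ for a smooth map $\psi:E\to\R/\eta\Z$, and we have $|\nabla\psi|=|j|$ and $j\cdot\nabla\psi=0$. By Sard's theorem almost every $h\in\R/\eta\Z$ is a regular value. For such $h$ the set $\psi^{-1}(h)$ is a finite union of embedded circles. Each circle is a periodic orbit of $j/p$, on which time and arclength are related by $dt=p\,ds/|\nabla\psi|$. Let $\nu$ be the integral over $h$ of the counting measure on these orbits. Then \eqref{Eq:Decomp} is the coarea formula.
\end{proof}

\begin{proposition}\label{P:Loops}
If \eqref{Eq:Loop} holds for every simple loop, then $B\preceq\delta C$.
\end{proposition}

\begin{proof}
First apply \eqref{Eq:Loop} to a coordinate circle $\gamma$ of radius $r$ around a point $x$, traversed at constant speed with period $1$. Here $\oint_\gamma B^\flat=O(r^2)$, and $\|\dot\gamma\|_\gamma^2$ is of order $r^2$. Letting $r\to0$ in \eqref{Eq:k} gives $|B(x)|\le\delta|C(x)|$.

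Now let $\mu\in\cP_+(E)$ have density $p$, and let $j$ be a smooth rational divergence-free field. For smooth $\phi$ put $F=B\cdot\nabla\phi-\frac12|\nabla\phi|^2$. On each loop of Lemma \ref{L:Decomp}, \eqref{Eq:LoopUpper} and \eqref{Eq:Loop} give
\[
\int_\gamma F\,dt\le\frac12k_B(\gamma)\le\frac{\delta^2}2\int_\gamma|j/p-C|^2dt .
\]
On the set $\{j=0\}$ we have pointwise $F\le\frac12|B|^2\le\frac12\delta^2|j/p-C|^2$. We integrate the first inequality against $\nu$ and the second against $\mu$, add, and take the supremum over $\phi$. This yields
\[
K_B(\mu)\le\frac{\delta^2}2\int_E|j/p-C|^2d\mu .
\]
The field $p(C+\nabla\xi)$ in \eqref{Eq:xi} is divergence free. It is a uniform limit of rational fields, since rational classes are dense in $H^1(E;\R)$. Passing to the limit gives $K_B(\mu)\le\delta^2K_C(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Loops}]
Since $k_C\le\cA_C$, sufficiency follows from Proposition \ref{P:Loops}. Conversely, let $B\preceq\delta C$. For $c\ne0$ we apply Lemma \ref{L:Loop} to the loop $t\mapsto\gamma(ct)$ and multiply by $|c|$. This gives $k_B(\gamma)\le\delta^2\|C-c\dot\gamma\|_\gamma^2$. It remains to take the infimum over $c$.
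\end{proof}

\subsection{A bound on the circulation}\label{SS:Suff}

Recall that $\Omega=\int_E|dC^\flat|$ is the total vorticity.

\begin{lemma}\label{L:Stokes}
Let $P\subset E$ be a compact subsurface with smooth boundary. Assume that every closed curve in $P$ is null-homologous in $E$, and that $C$ is nonzero and tangent to $\partial P$ along $\partial P$. Let $\gamma$ be a simple loop, not contained in $P$, that meets $\partial P$ transversally in $N$ points. Then
\[
\Big|\int_{\gamma\cap P}C^\flat\Big|\le\frac{N\Omega}4 .
\]
\end{lemma}

\begin{proof}
By summing over components we may assume that $P$ is connected. The set $\gamma\cap P$ consists of $N/2$ disjoint arcs. Closed curves in $P$ have intersection number zero with $\gamma$. So there is a locally constant function $n$ on $P\setminus\gamma$ that is larger by one on the left of each arc than on its right. Any two components of $P\setminus\gamma$ are joined by a chain of adjacent components that uses each arc at most once. Hence $\osc n\le N/2$, and after adding a constant we have $|n|\le N/4$. Stokes' theorem on each component gives
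\begin{equation}\label{Eq:Stokes}
\int_{\gamma\cap P}C^\flat=\int_Pn\,dC^\flat-\int_{\partial P}n\,C^\flat .
\end{equation}
Each boundary circle $\beta_i$ of $P$ is null-homologous, so it separates $E$. Let $D_i$ be the side that does not contain $P$. The sets $D_i$ are disjoint. Since $C$ is tangent to $\beta_i$ and does not vanish there,
\[
\int_{\beta_i}|C|\,ds=\Big|\oint_{\beta_i}C^\flat\Big|\le\int_{D_i}|dC^\flat| .
\]
The right side of \eqref{Eq:Stokes} is therefore at most $\frac N4\big(\int_P|dC^\flat|+\sum_i\int_{D_i}|dC^\flat|\big)\le\frac N4\Omega$ in absolute value.
\end{proof}

The next proposition makes no assumption on the zeros of $C$.

\begin{proposition}\label{P:Suff}
Let $a\in\mathcal C^\infty(E)$ satisfy $C\cdot\nabla a=0$, $|\nabla a|\le\Lambda|C|$ and {\bf (T)}. Then
\[
\delta_*(aC,C)\le\|a\|_\infty+\osc a+\tfrac12\Lambda\Omega .
\]
\end{proposition}

\begin{proof}
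A closed curve in an open subset of a surface is homologous, within that subset, to a sum of simple loops. So by {\bf (T)} every closed curve in $\{a\ne a_0\}$ is null-homologous in $E$.

Let $\gamma$ be a simple loop and put $w=\dot\gamma-C$, so that $\|w\|_\gamma^2=\cA_C(\gamma)$. Let $c$ be the value of $a$ on $\gamma$ that is closest to $a_0$, and set $s_0=|c-a_0|$ and $b=a-c$. Along $\gamma$ we have $|b|=|a-a_0|-s_0$, and hence
\[
b^2=\int_{s_0}^\infty2(s-s_0)\mathbf 1_{P_s}\,ds,\qquad P_s=\{|a-a_0|\ge s\}.
\]
For almost every $s>s_0$, the numbers $a_0\pm s$ are regular values of both $a$ and $a\circ\gamma$. For such $s$ Lemma \ref{L:Stokes} applies to $P_s$. Indeed, $\gamma\not\subset P_s$ because $s>s_0$, the field $C$ is tangent to $\partial P_s$ because $C\cdot\nabla a=0$, and it is nonzero there because $0<|\nabla a|\le\Lambda|C|$. Let $N(s)$ be the number of points of $\gamma\cap\partial P_s$. The lemma and the one-dimensional area formula give
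\[
\Big|\oint_\gamma b^2C^\flat\Big|\le\frac\Omega4\int_{s_0}^\infty2(s-s_0)N(s)\,ds=\frac\Omega4\int_0^T\Big|\frac d{dt}b(\gamma(t))^2\Big|\,dt .
\]
Now $\frac d{dt}b(\gamma(t))=\nabla a\cdot\dot\gamma=\nabla a\cdot w$, which is at most $\Lambda|C||w|$ in absolute value. So the right side is at most $\frac12\Lambda\Omega\|bC\|_\gamma\|w\|_\gamma$. It follows that
\[
\|bC\|_\gamma^2=\oint_\gamma b^2C^\flat-\int_0^Tb^2\,C\cdot w\,dt\le\Big(\frac12\Lambda\Omega+\osc a\Big)\|bC\|_\gamma\|w\|_\gamma .
\]
Since $aC-c\dot\gamma=bC-cw$, we conclude that
\[
k_{aC}(\gamma)^{1/2}\le\|bC\|_\gamma+|c|\,\|w\|_\gamma\le\Big(\frac12\Lambda\Omega+\osc a+\|a\|_\infty\Big)\cA_C(\gamma)^{1/2}.
\]
Proposition \ref{P:Loops} finishes the proof.
\end{proof}

\subsection{Long simple loops of small action}\label{SS:Long}

Call an open subset of $E$ \emph{essential} if it contains a non-separating simple loop. An essential sublevel set of a first integral need not contain a non-separating periodic orbit. We show that it contains an approximate one.

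\begin{lemma}\label{L:Near}
Assume that $C$ has finitely many zeros. Let $a\in\mathcal C^\infty(E)$ satisfy $C\cdot\nabla a=0$, and let $O=\{a<s\}$ be essential. For every $\epsilon>0$, the set $O$ contains a non-separating simple loop $\sigma$ with $\cA_C(\sigma)\le\epsilon\|\dot\sigma\|_\sigma^2$.
\end{lemma}

\begin{proof}
Let $W\subset H^1(E;\R)$ be the space of classes of closed one-forms with compact support in $O$. By Poincar\'e duality on $O$, the space $W$ is spanned by the duals of the closed curves in $O$. Hence $W\ne0$, and rational classes are dense in $W$. Choose smooth divergence-free fields $j_1,\dots,j_m$, with compact support in $O$, whose flux forms give a basis of $W$.

By Poincar\'e duality on $E$ there is a closed one-form $\vartheta$ with
\[
\int_E\vartheta(j_1)\,dx=\int_E\vartheta\wedge\iota_{j_1}\mathrm{vol}=1 .
\]
After subtracting an exact form we may assume that $\vartheta$ vanishes near the zeros of $C$. Then $|\vartheta|\le M_1|C|$ for some $M_1>0$.

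Choose a smooth $\chi\ge0$ on $\R$ such that $\chi(a)$ has compact support in $O$ and equals $1$ on the supports of the $j_i$. Put $p=\chi(a)e^{-2U}$. The field $pC$ is divergence free, and the class of its flux form lies in $W$. Given $\eta>0$, consider
\[
j=pC+\sum_{i=1}^my_ij_i,\qquad\text{with}\quad|y_i|<2\eta\quad\text{and}\quad\Big|\int_E\vartheta(j)\,dx\Big|>\eta .
\]
These conditions define an open set of $y\in\R^m$. It is not empty, because it contains one of the points $(\pm\frac32\eta,0,\dots,0)$. So we can choose $y$ in it such that $j$ is rational.

We have $\{j\ne0\}\subset\{p>0\}\subset O$, and Lemma \ref{L:Decomp} gives
\[
\int\cA_C(\gamma)\,\nu(d\gamma)=\int_{\{j\ne0\}}\frac{|j-pC|^2}p\,dx\le M_2\eta^2,\qquad
\int\Big|\oint_\gamma\vartheta\Big|\,\nu(d\gamma)\ge\Big|\int_E\vartheta(j)\,dx\Big|>\eta .
\]
The constant $M_2>0$ does not depend on $\eta$, because $p=e^{-2U}$ on the support of $j-pC$. Hence one of the loops, say $\sigma$, satisfies
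\[
\cA_C(\sigma)<M_2\eta\,\Big|\oint_\sigma\vartheta\Big| .
\]
In particular $\oint_\sigma\vartheta\ne0$, so $\sigma$ is non-separating. Moreover
\[
\Big|\oint_\sigma\vartheta\Big|\le M_1\|C\|_\sigma\|\dot\sigma\|_\sigma\le M_1\Big(\frac32\|\dot\sigma\|_\sigma^2+\frac12\cA_C(\sigma)\Big).
\]
If $M_1M_2\eta\le1$, the last two displays give $\cA_C(\sigma)\le3M_1M_2\eta\|\dot\sigma\|_\sigma^2$. It remains to take $\eta$ small.
\end{proof}

Two disjoint non-separating loops can be followed, for as long as we like, by a single simple loop. The construction is a repeated Dehn twist. It takes the place of Whitney's theorem in the proof of Theorem \ref{T:Rigid}.

\begin{lemma}\label{L:Twist}
Let $\sigma_1,\sigma_2$ be disjoint non-separating simple loops and let $m_1,m_2>0$. There are simple loops $\gamma_n$ such that, for every continuous function $F$ on the tangent bundle,
\[
\lim_{n\to\infty}\frac1n\int_{\gamma_n}F(\gamma_n,\dot\gamma_n)\,dt=\sum_{i=1}^2m_i\int_{\sigma_i}F(\sigma_i,\dot\sigma_i)\,dt .
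\]
\end{lemma}

\begin{proof}
We first find a simple loop $\tau$ that crosses each $\sigma_i$ exactly once, transversally. Cut $E$ along $\sigma_1$ and $\sigma_2$, and call the four boundary circles $\sigma_i^\pm$. If the resulting surface is connected, join $\sigma_1^+$ to $\sigma_2^-$ by an arc. An arc between different boundary circles does not separate, so we can join $\sigma_2^+$ to $\sigma_1^-$ by a disjoint arc. If the surface is not connected, then, since neither loop separates by itself, it has two components, and each has one copy of $\sigma_1$ and one copy of $\sigma_2$ as its boundary. In this case take one arc in each component, joining its two boundary circles. In both cases we slide the endpoints along the boundary until they match, and glue the arcs to obtain $\tau$.

Let $T_i$ be the period of $\sigma_i$, and shift time so that $\tau$ crosses at $\sigma_i(0)$. Choose disjoint collars with coordinates $(t,y)\in\R/T_i\Z\times(-1,1)$, in which $\sigma_i(t)=(t,0)$ and $\tau$ is the segment $\{t=0\}$, traversed with $y$ increasing. Put $n_i=\lceil nm_i\rceil$. For $n\ge2$, replace the part $|y|\le1/n$ of this segment by the spiral
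\[
t\longmapsto\Big(t,\ \frac1n\Big(\frac{2t}{n_iT_i}-1\Big)\Big),\qquad0\le t\le n_iT_i .
\]
Round the four corners on short time intervals, keeping $\dot y>0$ and the speed bounded. The resulting closed curve $\gamma_n$ is embedded, because $y$ is strictly increasing along it in each collar. On the $i$th spiral its position and velocity differ from those of $\sigma_i$ by $O(1/n)$. The rest of the curve has duration and speed bounded uniformly in $n$. The limit follows.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{T:Surface}}\label{SS:End}

The zeros of $C$ are nondegenerate, so there are finitely many of them.

Assume first that $B=aC$, where $a$ is a smooth first integral satisfying {\bf (T)}. Differentiating $C\cdot\nabla a=0$ at a zero $x_0$ of $C$ shows that $\nabla a(x_0)=0$. Near $x_0$ we thus have $|\nabla a|=O(\operatorname{dist}(\cdot,x_0))=O(|C|)$, and so $\Lambda<\infty$. Proposition \ref{P:Suff} gives the upper bound in \eqref{Eq:Bound}. The lower bound follows from parts (i) and (ii) of Theorem \ref{T:Variance}.

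Conversely, assume that $B\preceq\delta C$ for some finite $\delta$. By Theorem \ref{T:Variance}, $B=aC$ on $\{C\ne0\}$, where $a$ is a smooth first integral on that set. We check that $a$ extends smoothly across the zeros. Take a chart near a zero, and let $(u,v)$ be the components of $C$ and $(B^1,B^2)$ those of $B$. By nondegeneracy $(u,v)$ is itself a system of coordinates, and $B^1v=B^2u$. So $B^1$ vanishes on $\{u=0\}$, and $B^1=\tilde au$ with $\tilde a$ smooth. Then $B^2=\tilde av$, and $\tilde a$ is the required extension.

It remains to prove {\bf (T)}. Suppose that it fails. Then $E$ is essential, and
\[
s_0=\sup\{s:\{a<s\}\text{ is not essential}\}
\]
is finite. Since loops are compact, $\{a<s_0\}$ is not essential. As {\bf (T)} fails for $a_0=s_0$, some non-separating simple loop avoids $\{a=s_0\}$, and it must lie in $\{a>s_0\}$. It therefore lies in $\{a>s_2\}$ for some $s_2>s_0$. Fix $s_1\in(s_0,s_2)$. Both $\{a<s_1\}$ and $\{a>s_2\}$ are essential.

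Let $\epsilon>0$. Lemma \ref{L:Near}, applied to $a$ and to $-a$, gives non-separating simple loops $\sigma_1\subset\{a<s_1\}$ and $\sigma_2\subset\{a>s_2\}$ with $\cA_C(\sigma_i)\le\epsilon\|\dot\sigma_i\|_{\sigma_i}^2$. They are disjoint. Let $\gamma_n$ be the loops of Lemma \ref{L:Twist} with $m_i=\|\dot\sigma_i\|_{\sigma_i}^{-2}$. Then
\begin{equation}\label{Eq:Small}
\lim_{n\to\infty}\frac1n\cA_C(\gamma_n)\le2\epsilon .
\end{equation}
The expression $n^{-1}\|(a-c)\dot\gamma_n\|_{\gamma_n}^2$ is a quadratic polynomial in $c$. Its coefficients converge, and the leading one tends to $2$. So its minimum converges too, and
\begin{equation}\label{Eq:Large}
\lim_{n\to\infty}\frac1n\min_c\|(a-c)\dot\gamma_n\|_{\gamma_n}^2\ge\min_c\left[(c-s_1)_+^2+(s_2-c)_+^2\right]=\frac12(s_2-s_1)^2 .
\end{equation}
On the other hand, $(a-c)\dot\gamma=(B-c\dot\gamma)+a(\dot\gamma-C)$ along any simple loop $\gamma$. By Lemma \ref{L:Loop},
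\[
\min_c\|(a-c)\dot\gamma\|_\gamma\le k_B(\gamma)^{1/2}+\|a\|_\infty\cA_C(\gamma)^{1/2}\le(\delta+\|a\|_\infty)\cA_C(\gamma)^{1/2}.
\]
Together with \eqref{Eq:Small} and \eqref{Eq:Large}, this gives $(s_2-s_1)^2\le4\epsilon(\delta+\|a\|_\infty)^2$. Since $\epsilon$ is arbitrary, we have a contradiction. \qed

\section{Examples}\label{S:Ex}

The first two examples use the same construction on two different surfaces. In both, $U=0$, the flow of $C$ is a rigid rotation, and $B$ rotates each orbit at its own speed.

\begin{example}
On the unit sphere let $C$ generate the rotations about the $z$-axis, with unit angular velocity, and let $B=F(z)C$ with $F$ smooth on $[-1,1]$. We have $|\nabla z|=|C|$ and $|\curl C|=2|z|$. Thus $\Lambda=\|F'\|_\infty$ and $\Omega=4\pi$. By Theorem \ref{T:Surface}, $\delta C$ is at least as good as $B$, for every observable and at every level, as soon as
\[
\delta\ge\|F\|_\infty+\osc F+2\pi\|F'\|_\infty .
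\]
\end{example}

\begin{example}
On the flat torus $(\R/\Z)^2$ let $C=\partial_x$ and $B=F(y)\partial_x$. For an integer $n\geq1$, the curve $\gamma_n(t)=(t,t/n)$, $0\le t\le n$, is a simple loop, and
\[
\cA_C(\gamma_n)=\frac1n,\qquad k_B(\gamma_n)\ge n\min_c\int_0^1(F(y)-c)^2dy .
\]
By Lemma \ref{L:Loop}, no multiple of $C$ dominates $B$ unless $F$ is constant. The proofs of Lemma \ref{L:Loop} and Proposition \ref{P:Equiv} produce an observable that shows this. One takes a smooth positive density concentrated near $\gamma_n$, for large $n$, and the observable for which it is the most likely way to realize a deviation under the drift $B$.
\end{example}

\begin{example}
Consider the drifts $C=J\nabla U$ used in \cite{RBS}, and their cutoffs $B=F(U)J\nabla U$ with $F$ smooth. In each case below, Theorem \ref{T:Variance} shows that a multiple of $C$ is at least as good as $B$ for the variance of every smooth observable.

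On a flat torus of dimension $d\ge3$, let $J$ be a constant antisymmetric matrix. Then $\delta_*(B,C)<\infty$ only if $F(U)$ is constant on $\{J\nabla U\ne0\}$.

On an oriented surface, let $J$ be the rotation by a right angle and let $U$ be a Morse function. If the surface is a sphere, with any metric, then every $F$ is allowed, and
\[
\delta_*(B,C)\le\|F(U)\|_\infty+\osc F(U)+\frac12\|F'(U)\|_\infty\int_E|\Delta U|\,dx .
\]
If the genus is positive, then $\delta_*(B,C)=\infty$ as soon as $F(U)$ takes different values on two non-separating level circles of $U$.
\end{example}

\section{Conclusions}\label{S:Concl}

We have determined when one smooth irreversible drift on a closed manifold is at least as good as another for the large deviations of all observables. In dimension three and higher the only such comparison is the change of amplitude found in \cite{RBS}. A choice between non-proportional drifts by this criterion must therefore refer to a restricted class of observables or of deviations. On orientable surfaces the comparison is decided by simple loops. When the zeros of the dominating drift are nondegenerate, it is possible at some amplitude exactly for first integrals that satisfy {\bf (T)}. The asymptotic variance gives a strictly weaker ordering. We have not treated non-compact state spaces or non-orientable surfaces, and for drifts with degenerate zeros on a surface we have the exact criterion of Theorem \ref{T:Loops} but only a sufficient topological condition.

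\end{document}
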